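\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Zad}{\mathbb{Z}_{\mathrm{ad}}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[1]{\smallskip\noindent\emph{Step} #1.}

\title{Identification of infinite-range radial kernels of fractional type\\ from a single state: uniqueness, stability,\\ and a priori error estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

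\begin{document}
\maketitle

\begin{abstract}
We study an optimal control problem for nonlocal diffusion in which the control is the whole radial interaction kernel, with no restriction on its range. Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain with smooth connected boundary. We exhibit one explicit source term, depending only on $\Omega$, with the following property. If the true kernel is smooth away from the origin and has a fractional singularity there, then its state identifies it among all nonnegative radial kernels. What is identified is the kernel up to the diameter of $\Omega$ and its total mass beyond, which is all that the equation depends on. The recovery is Lipschitz stable in local norms of negative order. When $\Omega$ is a ball, we remove the smoothness assumption on the kernel and give an explicit inversion formula. For true kernels of fractional type and noisy data, we derive a priori error estimates, in the same norms, for a finite element scheme and for a convex scheme.
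\end{abstract}

\medskip\noindent\textbf{\textsf{AMS}} 35R11, 35R30, 45Q05, 49N45, 65N21, 65N30.

\section{Introduction}
A nonlocal diffusion model is specified by its interaction kernel. The kernel $|y|^{-n-2s}$ gives the integral fractional Laplacian, and tempered, truncated, and multi-term variants are used in subsurface flow, mechanics, and finance. The kernel is seldom known from first principles, so it is fitted to observed states. This raises a basic question: do the observations determine it?

D'Elia, Glusa, and Ot\'arola \cite{DGO} analyze the control of the source term for the integral fractional Laplacian. They close by proposing to control the operator instead, through a diffusion parameter or the order. For the order they point out two obstacles: the energy space changes with the control, and the stiffness matrix has to be reassembled during the optimization. Here we take the entire radial kernel as the control. This includes the order, a constant diffusion parameter, the horizon, and the tempering at once.

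Several works treat a prescribed part of the operator. The order of the spectral fractional Laplacian is optimized in \cite{SV,AOS}, and the order and horizon of the integral one in \cite{BGD}. A variable coefficient that multiplies a given kernel is the control in \cite{DG}. Nonparametric regression of radial kernels is developed in \cite{You,LAY}. The closest work is that of Lu, An, and Yu \cite{LAY}, who show that the kernel is identifiable modulo the null space of an operator built from the data. This leaves open whether that null space is trivial for solutions of a given boundary value problem. With exterior data, one measurement determines a potential added to a known fractional Laplacian \cite{GRSU}, and the Dirichlet-to-Neumann map determines the angular density of a stable kernel \cite{Lin}. We know of no result in the literature in which, for $n\ge2$, one state in a bounded domain determines a nonparametric kernel of infinite range.

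To state the problem, let $\Omega\subset\R^n$, $n\ge2$, be a bounded smooth domain of diameter $D$. Let $M_rv(x)$ be the mean of $v$ over the sphere of radius $r$ about $x$, and set
\[
 \Lambda_r v=\frac{2n}{r^2}(v-M_rv)\quad(r>0),\qquad \Lambda_0v=-\Delta v .
\]
The set of controls $\Z$ consists of the nonzero finite nonnegative measures $z$ on $[0,D]$, and $|z|$ denotes the mass of $z$. The \emph{state equation} is
\begin{equation}\label{eq:state}
 L_zu:=\int_{[0,D]}\Lambda_ru\dd z(r)=f\ \text{ in }\Omega,\qquad u=0\ \text{ in }\R^n\setminus\Omega .
\end{equation}
This covers every operator $\mathrm{p.v.}\int(u(x)-u(x+y))K(y)\dd y$ with a radial kernel $K\ge0$ such that $\int\min\{1,|y|^2\}K<\infty$. Indeed, $M_ru=0$ in $\Omega$ for $r\ge D$, so that $K$ induces the control
\begin{equation}\label{eq:induced}
 \mathrm{d}z=\frac{|\mathbb S^{n-1}|}{2n}\,r^{n+1}K(r)\dd r+\Big(\frac{D^2}{2n}\int_{|y|\ge D}K\Big)\delta_D .
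\end{equation}
Thus $z$ records $K$ on $\{|y|<D\}$ and the mass of its tail. No experiment in $\Omega$ can reveal more. Given an observation $u_d$ and bounds $0<a<b$, the optimal control problem is: Find
\begin{equation}\label{eq:min}
 \min\ \tfrac12\|u-u_d\|_{L^2(\Omega)}^2
\end{equation}
subject to \eqref{eq:state} and the \emph{control constraints} $z\in\Zad:=\{z\in\Z: a\le|z|\le b\}$.

We call a kernel of \emph{fractional type} if it is smooth away from the origin and behaves there like a multiple of $|y|^{-n-2s}$; see Definition \ref{def:type}. Our results are the following.
\begin{itemize}
\item Let $\partial\Omega$ be connected. For a suitable position of the origin, which depends only on $\Omega$, the state produced by $f=1+x_1+|x|$ distinguishes each control of fractional type from every other element of $\Z$. The recovery is Lipschitz stable in a norm of negative order on $\{|y|<R\}$, for each $R<D$ (Theorem \ref{thm:main}).
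\item On the unit ball, the state produced by $f=1+x_1$ determines every $z\in\Z$ through an explicit formula, with a stability constant that is uniform over $\Zad$ (Theorem \ref{thm:ball}). The two ingredients of this formula are the responses to $1$ and $x_1$. Up to constant factors, they are the adjoint state and the state in the test problem of \cite[Section 5.1]{DGO}.
\item In the setting of the first item, a finite element discretization of \eqref{eq:min} recovers the control, in the same weak norm, with error $O(\eta+h^{\min\{s+1/2,1\}-\epsilon})$, where $\eta$ is the noise level (Theorem \ref{thm:fem}). This is the order in $h$ that \cite{DGO} obtains for the control of the source. A convex quadratic program on a radial grid of size $\tau$ gives $O(\eta+\tau^2)$ (Theorem \ref{thm:convex}).
\end{itemize}

If two controls have the same state $u$, the difference $k$ of their kernels satisfies $k*u=0$ in $\Omega$. Nothing is known about $k*u$ outside $\Omega$, so one cannot divide Fourier transforms. Uniqueness can in fact fail: on a ball, no radial source identifies the fractional Laplacian (Proposition \ref{pro:fail}). The question is a local version of the Pompeiu problem \cite{BST,BG}, in which the function $u$ is itself determined by the unknown operator.

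The proof of Theorem \ref{thm:main} has three parts. First, the singularity of $u$ at the origin shows that $k$ is smooth on a ball. The boundary layer $\mathrm{dist}(\cdot,\partial\Omega)^s$, which limits the convergence rates in \cite{DGO}, then continues $k$ up to radius $D$ through Abel equations. Second, the compactness--uniqueness argument of \cite{BLR} reduces the problem to showing that $\widehat u$ vanishes on no complex sphere. Third, we exclude such spheres by an identity that comes from the rotation invariance of the energy. It is this last step that makes the source independent of the kernel.

The paper is organized as follows. Section \ref{sec:notation} fixes the notation and collects properties of the state equation. Section \ref{sec:id} proves uniqueness and stability, first on smooth domains and then on the ball. Section \ref{sec:approx} contains the two discrete schemes and their error estimates.

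\section{Notation and preliminaries}\label{sec:notation}
Throughout, $n\ge2$ and $\Omega$ is a bounded connected open set with $C^\infty$ boundary. States are extended by zero outside $\Omega$. We let $d$ be a smooth positive function in $\Omega$ that equals the distance to $\partial\Omega$ near $\partial\Omega$. There we use the coordinates $(x',d)$, where $x'$ is the nearest boundary point. We write $B_R=B(0,R)$ and $\widehat v(\xi)=\int e^{-ix\cdot\xi}v\dd x$, and $\mathrm d\omega$ is the normalized measure on $\mathbb S^{n-1}$. The relation $\mathsf a\lesssim\mathsf b$ means $\mathsf a\le C\mathsf b$.

\subsection{Function spaces}
For an open set $U$ and an integer $m\ge0$, we define
\[
 \|g\|_{-m,U}=\sup\{|\langle g,\phi\rangle|:\phi\in C_0^\infty(U),\ \|\phi\|_{C^m}\le1\}.
\]
For $m=0$ this is the $L^1(U)$-norm. We have $L_zv=k_z*v$, where $k_z$ is the compactly supported radial distribution $\langle k_z,\phi\rangle=L_z\phi(0)$. For the control \eqref{eq:induced}, $k_z=-K$ on $B_D\setminus\{0\}$. For a signed measure $z$ we put
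\[
 \|z\|_{-N,R}:=\|k_z\|_{-N,B_R}.
\]
If $k_z=0$ in $B_D$, then $z=0$. Indeed, the test functions $|x|^2\varphi(|x|)$ show that $z$ vanishes on $[0,D)$, and any test function with $\phi(0)=1$ then shows that $z(\{D\})=0$.

We denote by $\widetilde H^t_p$ the set of elements of the Bessel potential space $H^t_p(\R^n)$ that are supported in $\overline\Omega$, and we omit $p$ when $p=2$.

\subsection{The state equation}
The symbol of $\Lambda_r$ is $\psi_r(\xi)=2nr^{-2}\int(1-\cos(r\omega\cdot\xi))\dd\omega$, and that of $L_z$ is $\psi_z=\int\psi_r\dd z(r)$. Since $n\ge2$,
\begin{equation}\label{eq:symbol}
 \min\{|\xi|^2,r^{-2}\}\lesssim\psi_r(\xi)\le|\xi|^2 .
\end{equation}
Taylor's formula gives
\begin{equation}\label{eq:Cm}
 \|L_z\phi\|_{C^m}\lesssim|z|\,\|\phi\|_{C^{m+2}} .
\end{equation}
We define the bilinear form $\A_z(v,w)=(2\pi)^{-n}\int\psi_z(\xi)\widehat v(\xi)\widehat w(-\xi)\dd\xi$ and the energy space $\mathbb H_z=\{v\in L^2(\Omega):\A_z(v,v)<\infty\}$. For $f\in L^2(\Omega)$, the weak form of \eqref{eq:state} is: Find $u\in\mathbb H_z$ such that
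\begin{equation}\label{eq:weak}
 \A_z(u,v)=(f,v)_{L^2(\Omega)}\qquad\forall v\in\mathbb H_z .
\end{equation}
In particular, $k_z*u=f$ in $\Omega$ in the sense of distributions.

\begin{lemma}[well-posedness]\label{lem:wp}
For $z\in\Z$ and $v\in\mathbb H_z$ we have $\A_z(v,v)\ge|z|D^{-2}\|v\|_{L^2}^2$. Hence \eqref{eq:weak} has a unique solution $u=:\bS z$. If $1\le f\le F$, then $u\ge0$ and
\[
 \|u\|_{L^1}\gtrsim|z|^{-1},\qquad\|u\|_{L^2}\lesssim\|u\|_{L^1},
\]
with constants that depend only on $\Omega$ and $F$.
\end{lemma}
\begin{proof}
The quadratic form of $\Lambda_r$ is $nr^{-2}\int\|v-v(\cdot+r\omega)\|_{L^2}^2\dd\omega$. Let $j=\lceil D/r\rceil\le2D/r$. The functions $v$ and $v(\cdot+jr\omega)$ are orthogonal, so $2\|v\|_{L^2}^2\le j^2\|v-v(\cdot+r\omega)\|_{L^2}^2$. This gives coercivity for $r>0$, and \eqref{eq:symbol} extends it to $r=0$. Testing with the negative part of $u$ gives $u\ge0$. For a fixed $0\le\phi\in C_0^\infty(\Omega)$ with integral one, \eqref{eq:Cm} yields $1\le(f,\phi)=(u,L_z\phi)\lesssim|z|\|u\|_{L^1}$. Finally, $\|u\|_{L^2}^2\lesssim|z|^{-1}(f,u)\lesssim\|u\|_{L^1}^2$.
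\end{proof}

\subsection{Kernels of fractional type}
\begin{definition}[fractional type]\label{def:type}
A control is of fractional type, with order $s\in(0,1)$, if it is induced through \eqref{eq:induced} by a radial kernel $0\le K\in C^\infty(\R^n\setminus\{0\})$ that is integrable at infinity and satisfies, for some $\kappa,\mu>0$ and all multi-indices $\beta$,
\begin{equation}\label{eq:type}
 \big|\partial^\beta\big(K(y)-\kappa|y|^{-n-2s}\big)\big|\le C_\beta|y|^{-n-2s+\mu-|\beta|},\qquad0<|y|\le1 .
\end{equation}
\end{definition}

The class contains $\theta(|y|)|y|^{-n-2s}$ for every bounded $0\le\theta\in C^\infty([0,\infty))$ with $\theta(0)>0$, and all finite sums of such kernels, possibly of different orders. It thus contains the fractional Laplacian and its tempered and smoothly truncated versions. It does not contain sharply truncated kernels.

Let $z$ be of fractional type. We may assume that $\mu<\min\{s,1-s\}$. We cut $K$ off smoothly and radially outside $B_D$, and add the removed mass as a term of order zero. This gives an operator
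\[
 Lv=c\,v+\mathrm{p.v.}\int(v-v(\cdot+y))K(y)\dd y ,
\]
whose form $\A$ is rotation invariant and agrees with $\A_z$ on functions supported in $\overline\Omega$. Now \eqref{eq:type} holds for all $y\ne0$. A dyadic decomposition of $K-\kappa|y|^{-n-2s}$ shows that
\begin{equation}\label{eq:split}
 L=\kappa'(1-\Delta)^s+L_1,\qquad\kappa'>0,
\end{equation}
where $L_1$ is a Fourier multiplier with symbol in the class $S^{2s-\mu}$. In particular, $\mathbb H_z=\widetilde H^s$. We use the following result of Grubb.

\begin{proposition}[regularity on smooth domains]\label{pro:grubb}
Let $1<p<\infty$, $t\ge s$, and $v\in\widetilde H^s_p$. Suppose that $(1-\Delta)^sv$ agrees in $\Omega$ with an element of $H_p^{t-2s}(\R^n)$. If $t<s+1/p$, then $v\in\widetilde H^t_p$. If $s+1/p<t<s+1$, then $v\in d^sH_p^{t-s}(\Omega)+\widetilde H^t_p$.
\end{proposition}
\begin{proof}
See \cite[Theorems 4.4 and 5.4]{Grubb}.
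\end{proof}

We take $p=2$ and move $L_1$ to the right-hand side. Each application of the proposition gains up to $\mu$ derivatives. Together with the closed graph theorem, this shows that the solution of \eqref{eq:weak} satisfies
\begin{equation}\label{eq:shift}
 \|u\|_{H^{s+\vartheta}(\R^n)}\lesssim\|f\|_{H^{r}(\Omega)},\qquad r\ge0,\quad0\le\vartheta\le s+r,\quad\vartheta<\tfrac12 .
\end{equation}

\section{The identification problem}\label{sec:id}
Let $\rho(x)=\max_{y\in\overline\Omega}|x-y|$. This function is convex, its only minimizer is the circumcenter of $\Omega$, and $\rho<D=\sup_\Omega\rho$ in $\Omega$. We set $\rho_*=\inf_\Omega\rho$.

Let $\mathcal E$ consist of the circumcenter and of the centers of all spheres that contain a nonempty open subset of $\partial\Omega$. Such a subset determines the center, so $\mathcal E$ is countable. Our main result is the following.

\begin{theorem}[uniqueness and stability on smooth domains]\label{thm:main}
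Let $\partial\Omega$ be connected. There is $\delta>0$, depending only on $\Omega$, with the following property. Place the origin at any point of $\Omega\setminus\mathcal E$ such that $\Omega\subset\{x_2>-\delta\}$, and let
\begin{equation}\label{eq:source}
 f(x)=1+x_1+|x| .
\end{equation}
Let $z$ be of fractional type, $R<D$, and $m\ge0$. Then there are $N$ and $C$, independent of $z'$, such that
\begin{equation}\label{eq:main}
 \|z-z'\|_{-N,R}\le C\,|z'|\,\|\bS z-\bS z'\|_{-m,\R^n}\qquad\forall z'\in\Z .
\end{equation}
In particular, $\bS z'=\bS z$ implies $z'=z$.
\end{theorem}

The control $z'$ is arbitrary. It may be singular, and its energy space may differ from that of $z$.

In sections \ref{sub:state}--\ref{sub:deconv} the boundary need not be connected. We assume there that $0\in\Omega\setminus\mathcal E$, that $z$ is of fractional type, and that
\begin{equation}\label{eq:f}
 f\ge1\text{ in }\Omega,\qquad f-|x|\in C^\infty(\overline\Omega).
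\end{equation}
We write $u=\bS z$.

\subsection{Regularity of the state}\label{sub:state}
\begin{lemma}[singularities of the state]\label{lem:state}
The state $u$ has the following properties.
\begin{enumerate}
\item[(i)] It is smooth in $\Omega\setminus\{0\}$, and its wave front set over $\partial\Omega$ contains only normal directions.
\item[(ii)] If $\chi\in C_0^\infty(\Omega)$ equals one near $0$, then $\widehat{\chi u}$ is an elliptic symbol of order $-n-1-2s$.
\item[(iii)] Near $\partial\Omega$ we have $u=d^s(g(x')+v(x',d))$, where $g\in C^\infty(\partial\Omega)$ is positive and, with $\nu=\mu/4$,
\[
 |\partial_{x'}^\beta(d\,\partial_d)^jv|\le C_{\beta,j}\,d^{\nu}\qquad\text{for all }\beta,j .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We proceed in five steps.

\step1 Let $V_1,\dots,V_m$ be smooth compactly supported vector fields that are tangent to $\partial\Omega$ and vanish near $0$. For small $t\in\R^m$, let $\Phi_t$ be the composition of their flows, and let $J_t$ be its Jacobian. Since $\Phi_t(\Omega)=\Omega$, the function $u\circ\Phi_t\in\widetilde H^s$ solves a problem with source $(f\circ\Phi_t)J_t$, zero order coefficient $cJ_t$, and kernel
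\[
 K(\Phi_t(x)-\Phi_t(y))J_t(x)J_t(y).
\]
By \eqref{eq:type}, each $t$-derivative of this kernel is $O(|x-y|^{-n-2s})$. The operator of this problem therefore depends smoothly on $t$, as a map from $\widetilde H^s$ to its dual, and it is invertible at $t=0$. The source is also smooth in $t$. Hence $t\mapsto u\circ\Phi_t\in\widetilde H^s$ is smooth, and
\begin{equation}\label{eq:conormal}
 V_1\cdots V_mu\in L^2(\R^n)\qquad\text{for all such fields and all }m .
\end{equation}
If $x\ne0$ and $(x,\xi)$ is not normal to $\partial\Omega$, there is such a field with $V(x)\cdot\xi\ne0$. Microlocal elliptic regularity for the powers of $V$ gives (i).

\step2 The operator $L$ is pseudolocal and has a compactly supported kernel. By (i) and \eqref{eq:f}, $L(\chi u)-\chi|x|\in C_0^\infty(\R^n)$. For $|\xi|\ge1$, the Fourier transform of $\chi|x|$ is a nonzero multiple of $|\xi|^{-n-1}$, up to a symbol of order $-\infty$. Dividing by the symbol of $L$ gives (ii).

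\step3 Suppose that $u\in\widetilde H^s_p$, as is the case for $p=2$. Then $f-L_1u\in H_p^{\mu-s}(\Omega)$. By \eqref{eq:split} and Proposition \ref{pro:grubb}, $u\in\widetilde H_p^{s+\min\{\mu,1/(2p)\}}$. The Sobolev embedding and iteration give $u\in\widetilde H^s_p$ for all $p<\infty$. We now take $p>2n/\mu$ and $t=s+\mu$ in the proposition. It shows that $u$ is the sum of an element of $d^sC^{\mu/2}(\overline\Omega)$ and an element of $C^{s+\mu/2}(\R^n)$ that vanishes outside $\Omega$. Thus, for a continuous function $g$,
\begin{equation}\label{eq:leading}
 u=d^s\big(g(x')+O(d^{\mu/2})\big).
\end{equation}

\step4 Let $U(x',\sigma)=e^{s\sigma}u(x',e^{-\sigma})$ for large $\sigma$. The fields $d\,\partial_{x_j}$ are tangent to $\partial\Omega$. By \eqref{eq:conormal} and the Sobolev inequality on balls of radius $d/2$, every derivative of $U$ is $O(e^{(s+n/2)\sigma})$. By \eqref{eq:leading}, the difference $W(x',\sigma)=U(x',\sigma+1)-U(x',\sigma)$ is $O(e^{-\mu\sigma/2})$. On $\partial\Omega\times[\sigma,\sigma+1]$ we use
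\[
 \|W\|_{C^j}\lesssim\|W\|_{C^0}^{1-j/J}\|W\|_{C^J}^{j/J}
\]
with $J$ large. It follows that every derivative of $W$ is $O(e^{-\mu\sigma/4})$. Since $g-U=\sum_{i\ge0}W(\cdot,\cdot+i)$, the function $g$ is smooth and $v=U-g$ has the bounds in (iii).

\step5 It remains to prove that $g>0$. Let $B=B(x_B,r_B)\subset\Omega$ touch $\partial\Omega$ at a given point. Put $\varrho=(r_B^2-|x-x_B|^2)_+$, $q=s+\mu/2$, and $w=\varrho^s+\varrho^q$. In $B$, the function $(-\Delta)^s\varrho^s$ is constant, and $(-\Delta)^s\varrho^q$ is a positive multiple of
\[
 {}_2F_1\big(\tfrac n2+s,\,s-q;\,\tfrac n2;\,|x-x_B|^2/r_B^2\big);
\]
see \cite[Theorem 1]{Dyda}. Since $q<2s$ and $\Gamma(s-q)<0$, the behavior of ${}_2F_1$ at $1$ gives $(-\Delta)^sw\le C-c_0\varrho^{\mu/2-s}$ in $B$, with $c_0>0$.

We have $w\in C^s(\R^n)$ and $|\nabla^2w|\lesssim\varrho^{s-2}$ in $B$. Hence the kernel $K-\kappa|y|^{-n-2s}$ contributes $O(\varrho^{\mu-s})$ to $Lw$. Therefore $Lw\le C_1$ in $B$, for some $C_1>0$. The function $w/C_1-u$ is a subsolution in $B$ and is nonpositive outside $B$. Testing with its positive part gives $u\ge w/C_1$, and so $g>0$ at the given point.
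\end{proof}

\subsection{Regularity of the unknown kernel}\label{sub:kernel}
If $k$ is continuous on $B_D$, then $k*u$ is well defined in $\Omega$, because $\rho<D$ there. We introduce the space of complex-valued functions
\[
 \mathcal X=\{k\in C(B_D):\ k\text{ is radial and }k*u\in C^\infty(\Omega)\}.
\]
The letter $\mathfrak p$ denotes a continuous seminorm on $C^\infty(\Omega)$, which may change from line to line. With the seminorms $\|k\|_{C(\overline B_R)}$, $R<D$, and $\mathfrak p(k*u)$, the space $\mathcal X$ is a Fr\'echet space.

\begin{lemma}[regularity at short range]\label{lem:short}
Every $k\in\mathcal X$ is smooth in $B_{\rho(0)}$.
\end{lemma}
\begin{proof}
Call $\omega\in\mathbb S^{n-1}$ \emph{bad} if the line $\R\omega$ meets $\partial\Omega$ orthogonally somewhere. The bad directions are $\pm y/|y|$, where $y$ is a critical point of $|y|$ on $\partial\Omega$. The critical set is compact, and it has empty interior because $0\notin\mathcal E$. At each of its points, $y\mapsto y/|y|$ is a local diffeomorphism. Hence the bad directions are nowhere dense.

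Let $0\le r<\rho(0)$. Since $\Omega$ is open and connected, there is an $\omega$ that is not bad and satisfies $r\omega\in\Omega$. We cut $k$ off radially beyond $\rho(r\omega)$. This changes neither $k$ nor $k*u$ near $r\omega$. We use the inclusion
\[
 \mathrm{WF}(k*w)\subset\{(x+y,\xi):(x,\xi)\in\mathrm{WF}(k),\ (y,\xi)\in\mathrm{WF}(w)\}
\]
from \cite[Section 8.2]{Hor}, with $w=(1-\chi)u$. As $k$ is radial, $(x,\xi)\in\mathrm{WF}(k)$ implies $x\in\R\xi$. If $(r\omega,\pm\omega)$ belonged to $\mathrm{WF}(k*w)$, Lemma \ref{lem:state}(i) would give a point of $\R\omega\cap\partial\Omega$ with normal $\pm\omega$. This is excluded.

Since $k*u$ is smooth in $\Omega$, we obtain $(r\omega,\pm\omega)\notin\mathrm{WF}(k*(\chi u))$. By Lemma \ref{lem:state}(ii), convolution with $\chi u$ is an elliptic pseudodifferential operator. Thus $(r\omega,\pm\omega)\notin\mathrm{WF}(k)$. The set $\mathrm{WF}(k)$ is invariant under rotations, so it has no point over the sphere $|x|=r$. This includes the case $r=0$.
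\end{proof}

To reach larger radii, we use spheres that almost enclose $\Omega$. Let $\gamma=s+(n-1)/2$, and let $\mathbf n$ be the inner unit normal to $\partial\Omega$.

\begin{lemma}[integrals over almost enclosing spheres]\label{lem:spheres}
For each $r_0\in(\rho_*,D]$, there are an open interval $I\ni r_0$ and a point $y\in\partial\Omega$ with the following properties. For $t\in I$, the point $x(t)=y+t\mathbf n(y)$ satisfies $\rho(x(t))=t$, and it belongs to $\Omega$ if $t<D$. Moreover, for $t\in I$ and $0<\tau<|I|$,
\begin{equation}\label{eq:spheres}
 \int_{\partial B(x(t),t-\tau)}u\dd S=\alpha(t)\big(\tau^\gamma+q(t,\tau)\big),\qquad
 |\partial_t^i\partial_\tau^jq|\le C_{i,j}\,\tau^{\gamma+\nu-j},
\end{equation}
where $\alpha$ is smooth and positive on $\overline I$.
\end{lemma}
\begin{proof}
\step1 We find $y$ that is the unique point of $\overline\Omega$ farthest from $x(r_0)$, and is a nondegenerate maximum of the distance on $\partial\Omega$.

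Let $r_0<D$. The set $\{\rho\le r_0\}=\bigcap_{y\in\overline\Omega}\overline B(y,r_0)$ is a convex body, and its boundary $\{\rho=r_0\}$ meets $\Omega$ in a set of positive $(n-1)$-dimensional measure. At almost every point $x$ of this set the supporting hyperplane is unique. Hence so is the farthest point $y$, and $x=y+r_0\mathbf n(y)$. The maximum is degenerate exactly when the differential of $y\mapsto y+r_0\mathbf n(y)$ has rank less than $n-1$. By the area formula, the corresponding points $x$ form a null set. We choose any other $x$.

Let $r_0=D$, and let $y,y'$ be the ends of a diameter. This segment is normal to $\partial\Omega$ at both ends. For small $\theta>0$, the ball $B(x(D-\theta),\theta)$, which touches $\partial\Omega$ at $y'$, lies in $\Omega$. By the definition of $D$, it follows that $\overline\Omega\subset\overline B(x(D-\theta),D-\theta)$. So $y$ is the unique and nondegenerate farthest point from $x(t)$ for every $t>D-\theta$.

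In both cases these properties persist for $t$ near $r_0$, and $x(t)\in\Omega$ for such $t<D$.

\step2 For $t$ near $r_0$ and small $\tau$, the sphere in \eqref{eq:spheres} meets $\Omega$ only near $y$. In polar coordinates $(r,\omega)$ about $x(t)$, the domain is given there by $r<\varrho(t,\omega)$, and $\varrho(t,\cdot)$ has the nondegenerate maximum $t$ at $-\mathbf n(y)$. The Morse lemma with parameters gives coordinates $w\in\R^{n-1}$ on the unit sphere in which $\varrho=t-|w|^2$. On the sphere $r=t-\tau$ we then have
\[
 d=(\tau-|w|^2)\,Q(t,\tau,w),\qquad x'=x'(t,\tau,w),\qquad\mathrm dS=J(t,\tau,w)\dd w,
\]
where $Q$, $J$, and $x'$ are smooth and $Q,J>0$. After rescaling $w$, the integral in \eqref{eq:spheres} becomes
\[
 \tau^\gamma\int_{|w|<1}(1-|w|^2)^s\,\big[Q^sJ\,(g+v)\big](t,\tau,\sqrt\tau\,w)\dd w .
\]
We regard the bracket as a function of $(t,\log\tau)$. The term $Q^sJg$ differs from its value at $(t,0,0)$ by $O(\tau^{1/2})$, together with all derivatives. The functions $x'$ and $\log d=\log\tau+\log(1-|w|^2)+\log Q$ have bounded derivatives of all positive orders, uniformly in $w$. By Lemma \ref{lem:state}(iii), the term $Q^sJv$ is therefore $O(\tau^\nu)$, together with all derivatives. Since $g(y)>0$ and $\nu<1/2$, this proves \eqref{eq:spheres}.
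\end{proof}

The next proof uses the classical reduction of an Abel equation to a Volterra equation of the second kind \cite{GV}.

\begin{lemma}[continuation up to the diameter]\label{lem:cont}
Let $\rho_*<R_0<\rho(0)$. Every $k\in\mathcal X$ is smooth in $B_D$. Moreover, there is an integer $j_0$ such that, for every $R<D$,
\begin{equation}\label{eq:cont}
 \|k\|_{C(\overline B_R)}\le C\|k\|_{C^{j_0}(\overline B_{R_0})}+\mathfrak p(k*u)\qquad\forall k\in\mathcal X .
\end{equation}
Here $C$ and $\mathfrak p$ depend on $R$, but $j_0$ does not.
\end{lemma}
\begin{proof}
Fix an integer $\ell>\gamma+1$. Let $I$ be an interval from Lemma \ref{lem:spheres}, and let $R_1<R_2<D$ belong to $I$. We claim that if $k$ is smooth on $\overline B_{R_1}$, then it is smooth on $\overline B_{R_2}$, and
\begin{equation}\label{eq:onestep}
 \|k\|_{C^j(\overline B_{R_2})}\le C\|k\|_{C^{j+\ell}(\overline B_{R_1})}+\mathfrak p(k*u)\qquad\text{for each }j .
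\end{equation}
Finitely many of the intervals cover $[R_0,D]$. Any $R<D$ is therefore reached from $R_0$ in a bounded number of steps, and the lemma follows from the claim and Lemma \ref{lem:short}.

To prove the claim, take $t_0\in I$ with $t_0<R_1$ and a radial $\chi\in C_0^\infty(B_{R_1})$ that equals one on $B_{t_0}$. We identify $k_1=(1-\chi)k$ with its radial profile, which vanishes for $r\le t_0$. By \eqref{eq:spheres}, for $t\in I$ with $t\le R_2$,
\begin{equation}\label{eq:abel}
 \int_0^{\infty}\big(\tau^\gamma+q(t,\tau)\big)k_1(t-\tau)\dd\tau=H(t):=\frac{\big(k*u-(\chi k)*u\big)(x(t))}{\alpha(t)} .
\end{equation}
The function $H$ is smooth and vanishes for $t\le t_0$. Its $C^{j+\ell}$-norm is bounded by the right-hand side of \eqref{eq:onestep}.

On functions that vanish for $t\le t_0$, say that $Tv(t)=\int_0^\infty p(t,\tau)v(t-\tau)\dd\tau$ is of \emph{class} $\lambda>0$ if $|\partial_t^i\partial_\tau^jp|\lesssim\tau^{\lambda-1-j}$ for all $i,j$. Let $\mathcal I^\beta$ be the Riemann--Liouville integral of order $\beta>0$. Then $\mathcal I^\beta T$ is of class $\lambda+\beta$, because its kernel is
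\[
 \frac{\tau^\beta}{\Gamma(\beta)}\int_0^1\theta^{\beta-1}p\big(t-\theta\tau,(1-\theta)\tau\big)\dd\theta .
\]
If $\lambda>1$, then $\partial_tT$ has the kernel $(\partial_t+\partial_\tau)p$ and is of class $\lambda-1$.

The operator in \eqref{eq:abel} is $\Gamma(\gamma+1)\mathcal I^{\gamma+1}$ plus an operator of class $\gamma+1+\nu$. Applying $\partial_t^\ell\mathcal I^{\beta}$ with $\beta=\ell-\gamma-1$, we obtain
\[
 k_1+Tk_1=\Gamma(\gamma+1)^{-1}\,\mathcal I^\beta H^{(\ell)},\qquad T\text{ of class }\nu .
\]
Consider the $C^j$ functions on $(-\infty,R_2]$ that vanish for $t\le t_0$, with the norm $\sum_{i\le j}\sup e^{-Mt}|v^{(i)}|$. By Leibniz's rule, $T$ has norm $O(M^{-\nu})$ on this space. So $1+T$ is invertible on it, for every $j\ge0$. Uniqueness for $j=0$ shows that $k_1$ is smooth, and \eqref{eq:onestep} follows.
\end{proof}

\subsection{A deconvolution estimate}\label{sub:deconv}
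As in the Pompeiu problem \cite{BST}, the relevant condition is that $\widehat u$ vanish on no complex sphere:
\begin{equation}\label{eq:P}
 \text{for every }\zeta\in\mathbb C\text{ there is }\omega\in\mathbb S^{n-1}\text{ with }\widehat u(\zeta\omega)\ne0 .\tag{P}
\end{equation}
For the radial function $\mathcal J_\zeta(x)=\int e^{i\zeta\omega\cdot x}\dd\omega$ we have
\begin{equation}\label{eq:bessel}
 \mathcal J_\zeta*u(x)=\int e^{i\zeta\omega\cdot x}\,\widehat u(\zeta\omega)\dd\omega .
\end{equation}
Thus \eqref{eq:P} is necessary for the injectivity of $k\mapsto k*u|_\Omega$. It is also sufficient.

\begin{proposition}[deconvolution]\label{pro:deconv}
Assume \eqref{eq:P}. For each $R<D$ and $m\ge0$, there are $N$ and $C$ such that every radial distribution $k$ on $\R^n$ satisfies
\begin{equation}\label{eq:deconv}
 \|k\|_{-N,B_R}\le C\|k*u\|_{-m,\Omega}.
\end{equation}
\end{proposition}
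\begin{proof}
Since the origin is not the circumcenter, $\rho(0)>\rho_*$. Fix $R_0$ and $j_0$ as in Lemma \ref{lem:cont}, and write $|k|_j=\|k\|_{C^j(\overline B_{R_0})}$.

\step1 By the closed graph theorem, $|\cdot|_{j_0+1}$ is continuous on $\mathcal X$. Combining this with \eqref{eq:cont}, we get
\begin{equation}\label{eq:peetre}
 |k|_{j_0+1}\le C|k|_{j_0}+\mathfrak p(k*u)\qquad\forall k\in\mathcal X .
\end{equation}
Let $\mathcal N=\{k\in\mathcal X:k*u=0\text{ in }\Omega\}$. By \eqref{eq:cont}, $|\cdot|_{j_0}$ is a norm on $\mathcal N$. By \eqref{eq:peetre}, its unit ball is totally bounded. Hence $\mathcal N$ has finite dimension.

\step2 The elements of $\mathcal N$ are smooth in $B_D$, so $\Delta$ maps $\mathcal N$ into itself. If $\mathcal N\ne\{0\}$, it contains a smooth radial eigenfunction of $\Delta$, and therefore some $\mathcal J_\zeta$. The entire function \eqref{eq:bessel} then vanishes identically. If $\zeta=0$, this gives $\widehat u(0)=0$. If $\zeta\ne0$, differentiating at $x=0$ shows that $\omega\mapsto\widehat u(\zeta\omega)$ is orthogonal to all polynomials. Both cases contradict \eqref{eq:P}, so $\mathcal N=\{0\}$.

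\step3 We claim that $|k|_{j_0}\le\mathfrak p(k*u)$ on $\mathcal X$, for some $\mathfrak p$. Otherwise there are $k_i$ with $|k_i|_{j_0}=1$ and $k_i*u\to0$ in $C^\infty(\Omega)$. By \eqref{eq:peetre}, a subsequence is Cauchy for $|\cdot|_{j_0}$. By \eqref{eq:cont}, it is Cauchy in $\mathcal X$. Its limit is a nonzero element of $\mathcal N$, which is impossible. Using \eqref{eq:cont} once more, we find an integer $j_1$ and an open set $\Omega'\Subset\Omega$ such that
\begin{equation}\label{eq:smoothest}
 \|k\|_{C(\overline B_R)}\le C\|k*u\|_{C^{j_1}(\overline{\Omega'})}\qquad\forall k\in\mathcal X .
\end{equation}

\step4 Let $2M>m+j_1+n$. Cutting off the radial fundamental solution of $\Delta^M$, we write $\delta_0=\Delta^ME_1+E_2$. Here $E_1,E_2\in C^{m+j_1}$ are radial and supported in a ball of radius $\frac12\mathrm{dist}(\Omega',\partial\Omega)$. Let $k$ be a radial distribution and $\varphi_\theta$ a radial mollifier. For small $\theta$, the estimate \eqref{eq:smoothest} applied to $k*E_i*\varphi_\theta$ gives
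\[
 \|k*E_i*\varphi_\theta\|_{C(\overline B_R)}\lesssim\|(k*u)*(E_i*\varphi_\theta)\|_{C^{j_1}(\overline{\Omega'})}\lesssim\|k*u\|_{-m,\Omega},
\]
uniformly in $\theta$. We let $\theta\to0$. Since $k=\Delta^M(k*E_1)+k*E_2$, we obtain \eqref{eq:deconv} with $N=2M$.
\end{proof}

\subsection{Uniqueness and stability on smooth domains}
We now verify \eqref{eq:P} for all kernels of fractional type at once. The passage from a sphere of zeros to an overdetermined Helmholtz problem is classical \cite{Williams}. The additional observation is that the infinitesimal rotation of its solution is an admissible test function in \eqref{eq:weak}.

\begin{lemma}[rotation identity]\label{lem:rot}
Let $\partial\Omega$ be connected, let $z$ be of fractional type, and let $f$ be given by \eqref{eq:source}. If $u=\bS z$ violates \eqref{eq:P}, then $\int x_2u\dd x=0$.
\end{lemma}
\begin{proof}
Suppose that $\widehat u(\zeta\omega)=0$ for all $\omega$. Then $\zeta\ne0$, because $\widehat u(0)>0$. Each point of the quadric $\{\xi\in\mathbb C^n:\xi\cdot\xi=\zeta^2\}$ has the form $\zeta(\omega\cos\theta+\omega'\sin\theta)$, with real orthonormal $\omega,\omega'$ and $\theta\in\mathbb C$. By analytic continuation in $\theta$, $\widehat u$ vanishes on the quadric. The quadric is nonsingular, so $\widehat u(\xi)/(\zeta^2-\xi\cdot\xi)$ is entire. By \cite[Theorem 7.3.2]{Hor}, there is a compactly supported distribution $w$ with
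\[
 (\Delta+\zeta^2)w=u\quad\text{in }\R^n .
\]
It is real analytic in the connected set $\R^n\setminus\overline\Omega$, so it vanishes there. Since $u\in H^s(\R^n)$, we have $w\in\widetilde H^{s+2}$.

Let $Y=x_1\partial_2-x_2\partial_1$. The complex bilinear form
\[
 \mathcal B(v_1,v_2)=\zeta^2\A(v_1,v_2)-\sum_{j=1}^n\A(\partial_jv_1,\partial_jv_2)
\]
on $H^{s+1}(\R^n)$ is symmetric and rotation invariant. Let $O_\theta$ be the rotations generated by $Y$. Differentiating the constant function $\theta\mapsto\mathcal B(w\circ O_\theta,w\circ O_\theta)$ gives $\mathcal B(w,Yw)=0$.

The real and imaginary parts of $Yw$ belong to $\widetilde H^s$, so we may use them in \eqref{eq:weak}. Since $Yf=-x_2$,
\[
 0=\mathcal B(w,Yw)=\A(u,Yw)=\int f\,Yw\dd x=\int x_2w\dd x .
\]
Therefore $\int x_2u=\int x_2(\Delta+\zeta^2)w=\zeta^2\int x_2w=0$.
\end{proof}

\noindent{\it Proof of Theorem \ref{thm:main}.}
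The source \eqref{eq:source} satisfies \eqref{eq:f} and $f\le1+2D$ in $\Omega$. The set $\Omega\cap\{x_2\le\delta\}$ has measure at most $2\delta D^{n-1}$. By Lemma \ref{lem:wp}, $u=\bS z$ satisfies
\[
 \int x_2u\ge\delta\Big(\|u\|_{L^1}-2\int_{\{x_2\le\delta\}}u\Big)\ge\delta\big(1-C_\Omega\delta^{1/2}\big)\|u\|_{L^1},
\]
where $C_\Omega$ depends neither on $z$ nor on the position of the origin in $\Omega$. We fix $\delta<C_\Omega^{-2}$. Then \eqref{eq:P} holds, by Lemma \ref{lem:rot}.

Let $u'=\bS z'$ and $k=k_{z'}-k_z$. In $\Omega$ we have $k*u=L_{z'}u-f=L_{z'}(u-u')$. By \eqref{eq:Cm},
\[
 \|k*u\|_{-m-2,\Omega}\lesssim|z'|\,\|u-u'\|_{-m,\R^n}.
\]
Proposition \ref{pro:deconv} gives \eqref{eq:main}. If $u'=u$, then $k=0$ in $B_D$, and hence $z'=z$.\hfill$\square$

\begin{remark}[pointwise stability]\rm
Suppose that $z'\in\Zad$ has a kernel $K'$ that is bounded a priori in $C^M$ on an annulus contained in $B_R\setminus\{0\}$. Mollifying $K-K'$ at scale $\theta$, with vanishing moments, bounds it on any smaller annulus by $C(\theta^M+\theta^{-N-n}\|z-z'\|_{-N,R})$. Hence, there, $|K-K'|\lesssim\|\bS z-\bS z'\|_{L^1}^{M/(M+N+n)}$. The exponent tends to one as $M\to\infty$.
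\end{remark}

\begin{remark}[domains with holes]\rm
If $\partial\Omega$ is not connected, \eqref{eq:main} still holds for a generic source, but the exceptional set may depend on $z$. Let $0\in\Omega\setminus\mathcal E$, and let $v$ and $v_p$ be the states for the sources $1+|x|$ and $e^{p\cdot x}$. Write $V(\zeta)=\widehat v(\zeta e_1)$ and $V_p(\zeta)=\widehat{v_p}(\zeta e_1)$.

By the symmetry of $\A$, for each $\zeta$ the map $p\mapsto V_p(\zeta)$ is the Laplace transform of a nonzero function. The analytic function $p\mapsto\int x_1v_p/\int v_p$ is not constant: its $p_1$-derivative at $0$ is positive, by the Cauchy--Schwarz inequality. So, for almost every $p$, the functions $V$ and $V_p$ have no common zero, and $W(\zeta)=V(\zeta)V_p(-\zeta)-V(-\zeta)V_p(\zeta)$ satisfies $W'(0)\ne0$. If $v+tv_p$ violates \eqref{eq:P} at $\zeta$, then $W(\zeta)=0$ and $t=-V(\zeta)/V_p(\zeta)$. Thus \eqref{eq:P} and \eqref{eq:main} hold for $f=1+|x|+te^{p\cdot x}$, for all but countably many $t>0$.
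\end{remark}

\subsection{An inversion formula on the ball}
We now let $\Omega=B_1$, so that $D=2$. We first show that the choice of the source matters.

\begin{proposition}[radial sources do not suffice]\label{pro:fail}
Let $z$ be the control of $(-\Delta)^s$, and let $f\in L^2(B_1)$ be radial. Then infinitely many controls of fractional type have the same state as $z$.
\end{proposition}
\begin{proof}
We may assume that $u=\bS z\ne0$. The function $\zeta\mapsto\widehat u(\zeta e_1)$ is even, nonconstant, entire, and of exponential type. By Hadamard's theorem it has a zero $\zeta$. Since $u$ is radial and real, \eqref{eq:bessel} gives $(\operatorname{Re}\mathcal J_\zeta)*u=0$. Choose a radial $\varphi\in C_0^\infty(\R^n)$ with $\varphi=\operatorname{Re}\mathcal J_\zeta$ on $B_2$ and $\int\varphi=0$. For small $|t|$, the kernel $K+t\varphi$ is of fractional type. Its operator is $v\mapsto(-\Delta)^sv-t\,\varphi*v$, so its state is $u$. These controls are distinct because $\varphi(0)=1$.
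\end{proof}

Adding a linear term to the constant source restores uniqueness, with no regularity assumption on the control. For $f=1+x_1$ and $u=\bS z$, define
\begin{equation}\label{eq:AB}
 m_0=\int u\dd x,\qquad A(\lambda)=\frac1{m_0}\int u\cos(\lambda x_1)\dd x,\qquad B(\lambda)=\frac\pi n\int u\sin(\lambda x_1)\dd x .
\end{equation}
We fix a radial $\chi\in C_0^\infty(B_1)$ with integral one.

\begin{theorem}[inversion formula on the ball]\label{thm:ball}
Let $\Omega=B_1$, $f=1+x_1$, and $z\in\Z$. For every radial $\phi\in C_0^\infty(B_2)$,
\begin{equation}\label{eq:formula}
 \langle k_z,\phi\rangle=\frac{\widehat\phi(0)}{m_0}+\int_\R\frac{\widehat\phi(\lambda e_1)-\widehat\phi(0)A(\lambda)\widehat\chi(\lambda e_1)}{\lambda^2\,\big(A(\lambda)^2+B(\lambda)^2\big)}\dd\lambda .
\end{equation}
Hence $\bS$ is injective on $\Z$. Moreover, for $m\ge0$ and $N=m+3n+11$,
\begin{equation}\label{eq:ballstab}
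 \|z-z'\|_{-N,2}\le C(n,m,a,b)\,\|\bS z-\bS z'\|_{-m,\R^n}\qquad\forall z,z'\in\Zad .
\end{equation}
\end{theorem}

The proof shows that $A-iB$ generates a de Branges space. The function theory is due to Krein and de Branges \cite{dB,DM}. On an interval, Sakhnovich \cite{Sak} showed that two special solutions determine the inverse of an operator with a difference kernel. What has to be seen here is that, in any dimension, the responses to $1$ and $x_1$ supply the two functions $A$ and $B$ of one such space.

\medskip
\begin{proof}
We proceed in four steps.

\step1 Write $u=u_0+u_1$, where $u_0$ and $u_1$ are the states for the sources $1$ and $x_1$. By the invariance of the problem under orthogonal maps, $u_0\ge0$ is radial, $m_0=\int u_0>0$, and
\[
 \widehat{u_0}(\xi)=m_0A(|\xi|),\qquad\widehat{u_1}(\xi)=-i\xi_1\,\frac{nB(|\xi|)}{\pi|\xi|}.
\]
Define the even weight $w(\lambda)=\frac12(2\pi)^{-n}|\mathbb S^{n-1}|\,\psi_z(\lambda e_1)|\lambda|^{n+1}$. Let $\mathcal H$ be the space of entire functions $H$ such that $|H(\lambda)|\le C_He^{|\operatorname{Im}\lambda|}$ and $\|H\|^2:=\int_\R|H|^2w<\infty$. Since $u_0$ and $u_1$ have finite energy, $A/\lambda$ and $B/\lambda$ belong to $L^2(w)$. We claim that
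\begin{equation}\label{eq:two}
 \int_\R\frac{A}{\lambda}\,Hw\dd\lambda=0,\qquad\int_\R\frac{B}{\pi\lambda}\,Hw\dd\lambda=H(0)\qquad\forall H\in\mathcal H .
\end{equation}
By parity, it suffices to prove the first identity for odd $H$ and the second for even $H$. Define $v$ by $\widehat v=|\xi|H(|\xi|)$ in the first case, and by $\widehat v=-i\xi_1H(|\xi|)$ in the second. These functions are entire in $\xi$, and $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$. By the Paley--Wiener--Schwartz theorem, $v$ is supported in $\overline B_1$. It has finite energy, and $v\in L^2$ by \eqref{eq:symbol}. In polar coordinates, the equations $\A_z(u_0,v)=\int v=0$ and $\A_z(u_1,v)=\int x_1v=H(0)$ are exactly \eqref{eq:two}.

\step2 For $\zeta\in\mathbb C$, let
\[
 G_\zeta(\lambda)=\frac{B(\lambda)A(\zeta)-A(\lambda)B(\zeta)}{\pi(\lambda-\zeta)}\in\mathcal H,\qquad\text{so that}\qquad G_0=\frac B{\pi\lambda}.
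\]
We claim that
\begin{equation}\label{eq:repro}
 \int_\R HG_\zeta\,w\dd\lambda=H(\zeta)\qquad\forall H\in\mathcal H .
\end{equation}
Suppose that $B(\zeta)\ne0$. If $H(\zeta)=0$, then $\lambda H/(\lambda-\zeta)$ belongs to $\mathcal H$ and vanishes at $0$. Applying both identities in \eqref{eq:two} to it shows that the integral in \eqref{eq:repro} is zero. If $H=G_0$, the second identity shows that the integral equals $G_\zeta(0)=G_0(\zeta)$. Since $G_0(\zeta)\ne0$, these two cases span $\mathcal H$. The remaining values of $\zeta$ follow by continuity.

From \eqref{eq:repro}, $\|G_\zeta\|^2=G_{\bar\zeta}(\zeta)\lesssim e^{2|\operatorname{Im}\zeta|}$. So $|H(\zeta)|\lesssim\|H\|e^{|\operatorname{Im}\zeta|}$, and $\mathcal H$ is complete. It contains the Fourier transforms of all functions in $C_0^\infty(-1,1)$, and hence $G_{\bar\zeta}(\zeta)>0$ for all $\zeta$. For $E=A-iB$ and $\operatorname{Im}\zeta>0$, this reads
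\[
 |E(\zeta)|^2-|E(\bar\zeta)|^2=4\pi\operatorname{Im}\zeta\;G_{\bar\zeta}(\zeta)>0 .
\]
For any entire $E$ with this property, the functions $G_\zeta$ are the reproducing kernels of a Hilbert space of entire functions with squared norm $\int_\R|H/E|^2$; see \cite[Theorems 19 and 21]{dB}. A reproducing kernel determines its space. Therefore
\begin{equation}\label{eq:iso}
 \int_\R H_1H_2\,w\dd\lambda=\int_\R H_1H_2\,|E|^{-2}\dd\lambda\qquad\forall H_1,H_2\in\mathcal H .
\end{equation}

\step3 For real $t$, take $H(\lambda)=\widehat\varphi(\lambda-t)$ in \eqref{eq:repro}, where $\varphi\in C_0^\infty(-1,1)$ has integral one. Since $w\lesssim|z||\lambda|^{n+3}$,
\[
 (B'A-A'B)(t)=\pi\|G_t\|^2\ge\pi\|H\|^{-2}\gtrsim|z|^{-1}(1+|t|)^{-n-3}.
\]
On $\R$ we have $|A'|\le1$ and, by Lemma \ref{lem:wp}, $|B'|\lesssim|z|^{-1}$. It follows that
\begin{equation}\label{eq:Elower}
 |E(t)|\ge c\,(1+|t|)^{-n-3},
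\end{equation}
where $c>0$ depends only on $n$ and on upper and lower bounds for $|z|$.

Thus $w-|E|^{-2}$ is tempered. By \eqref{eq:iso}, its Fourier transform annihilates $\varphi_1*\varphi_2$ for all $\varphi_1,\varphi_2\in C_0^\infty(-1,1)$, so it vanishes on $(-2,2)$. The function
\[
 \Psi(\lambda)=\lambda^{-2}\big(\widehat\phi(\lambda e_1)-\widehat\phi(0)A(\lambda)\widehat\chi(\lambda e_1)\big)
\]
is the Fourier transform of an element of $C_0^\infty(-2,2)$, because the expression in parentheses is even and vanishes at $0$. Consequently,
\[
 L_z\phi(0)=\int_\R\widehat\phi(\lambda e_1)\frac{w}{\lambda^2}\dd\lambda
 =\int_\R\Psi w\dd\lambda+\frac{\widehat\phi(0)}{m_0}\A_z(u_0,\chi)
 =\int_\R\frac{\Psi}{|E|^2}\dd\lambda+\frac{\widehat\phi(0)}{m_0}.
\]
This is \eqref{eq:formula}.

\step4 Let $z,z'\in\Zad$ and $e=\|\bS z-\bS z'\|_{-m,\R^n}$. By averaging over rotations, it suffices to consider radial $\phi$ with $\|\phi\|_{C^N}\lesssim1$. By Lemma \ref{lem:wp}, $m_0\gtrsim1$ and $\|u\|_{L^1}\lesssim1$ for both controls.

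When we pass from $z$ to $z'$, the number $1/m_0$ changes by $O(e)$. The functions $A$ and $B$, and their first two derivatives, change by $O(e(1+|\lambda|)^m)$. Hence $\Psi$, which is $O((1+|\lambda|)^{-N})$, changes by $O(e(1+|\lambda|)^{-N})$. By \eqref{eq:Elower}, $|E|^{-2}$ changes by $O(e(1+|\lambda|)^{m+3n+9})$. Inserting these bounds into \eqref{eq:formula} gives \eqref{eq:ballstab}.
\end{proof}

\section{Approximation of the control problem}\label{sec:approx}
In this section, $\Omega$ and $f$ are as in Theorem \ref{thm:main}. We assume that the observation satisfies
\begin{equation}\label{eq:noise}
 \|u_d-u^\dagger\|_{L^2(\Omega)}\le\eta,\qquad u^\dagger=\bS z^\dagger,
\end{equation}
where $z^\dagger\in\Zad$ is of fractional type with order $s$. Neither scheme uses the value of $s$. We fix $R<D$. By Proposition \ref{pro:deconv}, there is $N$ such that
\begin{equation}\label{eq:residual}
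 \|z-z^\dagger\|_{-N,R}\lesssim\|L_zu^\dagger-f\|_{-4,\Omega}\qquad\forall z\in\Z .
\end{equation}
Hidden constants may depend on $\Omega$, $f$, $z^\dagger$, $R$, $a$, and $b$, but not on $\eta$ or the mesh sizes.

\subsection{A semidiscrete scheme}
Let $\T$ be a quasi-uniform simplicial mesh, of size $h\le1$, of a box that contains $\overline\Omega$ in its interior. Let $\V(\T)$ be the space of continuous piecewise linear functions that vanish outside $\Omega$. By \eqref{eq:symbol}, $\V(\T)\subset\mathbb H_z$ for every $z$. We denote by $\bS_\T z\in\V(\T)$ the Galerkin solution of \eqref{eq:weak}. As in the variational approach of \cite{Hinze,DGO}, the control is not discretized: Find
\begin{equation}\label{eq:semi}
 \min_{z\in\Zad}\ \tfrac12\|\bS_\T z-u_d\|_{L^2(\Omega)}^2 .
\end{equation}
The entries of the stiffness matrix are integrals of continuous functions of $r$ against $z$, and the matrix is uniformly positive definite on $\Zad$. Since $\Zad$ is weakly$^*$ compact, a global minimizer exists.

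\begin{theorem}[semidiscrete scheme: error estimate]\label{thm:fem}
Under the assumptions of this section, every global minimizer $\bar z_\T$ of \eqref{eq:semi} satisfies, for each $\epsilon>0$,
\[
 \|\bar z_\T-z^\dagger\|_{-N,R}\lesssim\eta+h^{\min\{s+1/2,\,1\}-\epsilon}.
\]
The hidden constant also depends on $\epsilon$ and on the quasi-uniformity of $\T$.
\end{theorem}
\begin{proof}
\step1 Let $\Pi$ be the Cl\'ement operator, modified by setting to zero the values at all nodes whose patch is not contained in $\overline\Omega$. A function supported in $\overline\Omega$ vanishes on a fixed fraction of a ball of radius $Ch$ about any such node. The usual local estimates and Friedrichs' inequality thus give
\[
 \|v-\Pi v\|_{H^i}\lesssim h^{j-i}\|v\|_{H^j},\qquad v\in\widetilde H^j,
\]
for integers $0\le i\le1$ and $i\le j\le2$. By interpolation, this also holds for $i=s$ and $s\le j\le2$.

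By \eqref{eq:shift} with $r=1$ and C\'ea's lemma, $\|u^\dagger-\bS_\T z^\dagger\|_{H^s}\lesssim h^{(1-\epsilon)/2}$. The duality argument, together with \eqref{eq:shift} for $r=0$, then yields
\[
 \|u^\dagger-\bS_\T z^\dagger\|_{L^2}\lesssim h^{\min\{s+1/2,1\}-\epsilon}.
\]
Let $\bar z=\bar z_\T$ and $\bar u_\T=\bS_\T\bar z$. Since $z^\dagger$ is admissible in \eqref{eq:semi},
\begin{equation}\label{eq:stateerr}
 \|\bar u_\T-u^\dagger\|_{L^2}\le2\eta+\|\bS_\T z^\dagger-u^\dagger\|_{L^2}\lesssim\eta+h^{\min\{s+1/2,1\}-\epsilon}.
\end{equation}

\step2 Let $\phi\in C_0^\infty(\Omega)$ with $\|\phi\|_{C^4}\le1$. The discrete state equation gives
\[
 \langle L_{\bar z}u^\dagger-f,\phi\rangle=(u^\dagger-\bar u_\T,L_{\bar z}\phi)+\A_{\bar z}(\bar u_\T,\phi-\Pi\phi)-(f,\phi-\Pi\phi).
\]
The first term is bounded by \eqref{eq:Cm} and \eqref{eq:stateerr}. By Lemma \ref{lem:wp}, $\A_{\bar z}(\bar u_\T,\bar u_\T)\lesssim1$. By \eqref{eq:symbol}, the last two terms are therefore bounded by $C\|\phi-\Pi\phi\|_{H^1}\lesssim h$. The assertion follows from \eqref{eq:residual}.
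\end{proof}

Regularity theory is used only for $z^\dagger$. The energy space of the computed control, about which nothing is known, does not enter the proof.

\subsection{A convex scheme with discrete controls}
Problem \eqref{eq:semi} need not be convex. The residual, however, is affine in $z$, and one can minimize it instead, as is done in kernel regression \cite{You,LAY}. Let $\tau=D/M$ and $r_j=j\tau$. Let $\Zad(\tau)$ be the set of measures $\sum_{j=0}^Mz_j\delta_{r_j}$ in $\Zad$. The scheme is: Find
\begin{equation}\label{eq:convex}
 \min_{z\in\Zad(\tau)}\ \Big\|\sum_{j=0}^Mz_j\Lambda_{r_j}u_d-f\Big\|_{H^{-4}(\Omega)}^2 .
\end{equation}
This is a convex quadratic program in $M+1$ unknowns. It requires no solution of the state equation. Its matrix is assembled once, and we assume that this is done exactly.

\begin{theorem}[convex scheme: error estimate]\label{thm:convex}
Under the assumptions of this section, every minimizer $\bar z_\tau$ of \eqref{eq:convex} satisfies
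\[
 \|\bar z_\tau-z^\dagger\|_{-N,R}\lesssim\eta+\tau^2 .
\]
\end{theorem}
\begin{proof}
Let $z_\tau\in\Zad(\tau)$ have the weights $z_j=\int\varphi_j\dd z^\dagger$, where the $\varphi_j$ are the hat functions of the radial grid. The function $(1-\cos t)/t^2$ has a bounded second derivative, so $|\partial_r^2\psi_r(\xi)|\lesssim|\xi|^4$. The error estimate for linear interpolation in $r$ gives $|\psi_{z_\tau}-\psi_{z^\dagger}|\lesssim\tau^2|\xi|^4$. Hence $\|L_{z_\tau}u^\dagger-f\|_{H^{-4}(\Omega)}\lesssim\tau^2$.

By \eqref{eq:symbol} and \eqref{eq:noise}, $\|L_z(u_d-u^\dagger)\|_{H^{-4}(\Omega)}\lesssim\eta$ for all $z\in\Zad$. The minimality of $\bar z_\tau$ then implies $\|L_{\bar z_\tau}u^\dagger-f\|_{H^{-4}(\Omega)}\lesssim\eta+\tau^2$. We conclude with \eqref{eq:residual}.
\end{proof}

\begin{remark}[dependence on the noise]\rm
The linear dependence on $\eta$ cannot be improved, since the control $(1\pm\eta)z^\dagger$ has the state $u^\dagger/(1\pm\eta)$.
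\end{remark}

\section{Conclusion}
On a smooth domain with connected boundary, one explicit source determines a radial kernel of fractional type, among all nonnegative radial kernels, over the whole range that the equation sees. On a ball the same is true for every radial kernel, by an explicit formula. For kernels of fractional type, the stability estimate leads to a priori error estimates in norms of negative order, with the kernel itself as the control.

Several questions remain. The constant and the number of lost derivatives in Theorem \ref{thm:main} come from a compactness argument and are not explicit, and we have not tested the schemes numerically. On domains other than balls, the true kernel has to be smooth away from the origin. Polygonal domains would require the expansion of the state at a corner in place of Lemma \ref{lem:state}(iii). Finally, both uniqueness proofs rely on rotation invariance, and we do not know how many experiments an anisotropic kernel of infinite range requires.

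\end{document}
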